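# Fair Influence Maximization with a Guarantee for Every Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a directed network with $n$ nodes, a partition into communities and a budget $k$, welfare-fair influence maximization asks for $k$ seeds that maximize a concave welfare of the communities' influenced fractions. This objective can be approximated within $1-1/e-\varepsilon$, but even its exact maximizer may leave some nodes with no chance of being influenced. In this paper, we add the requirement that every node be influenced with probability at least $\rho$. Whenever some $k$ seeds meet it, our polynomial-time algorithm finds at most $k$ seeds that influence every node with probability at least
$$(\rho/80)^{\log^* n+O(\varepsilon^{-3})}.$$
These seeds also attain a $1-1/e-\varepsilon$ fraction of the best welfare among seed sets that meet the requirement, for any number of communities. In particular, we obtain the value $(OPT/160)^{\log^*n+O(1)}$ for individual maximin fairness on directed networks, with no extra seeds and no lottery. Under standard complexity assumptions, the ratio $1-1/e$ is optimal, and the exponent is optimal up to an additive constant.

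## 1 Introduction

Influence maximization asks for $k$ seed nodes from which a cascade reaches as many nodes as possible [1]. When the cascade carries a health intervention or a job opening, it also matters who is left out.

Welfare fairness [2] addresses this by maximizing $F_\alpha(S)=\sum_c n_c u_c(S)^\alpha$. Here $n_c$ is the size of community $c$, and $u_c(S)$ is its expected influenced fraction. Rui et al. [3] study fast $(1-1/e-\varepsilon)$-approximation of $F_\alpha$ for $0<\alpha<1$ and few communities. They name a bound on the resulting fairness as a direction for future work.

The objective alone gives individuals no such bound. Consider an isolated node and two hubs. The hubs influence each other with probability $1/2$, and each surely influences half of the remaining nodes. Two seeds suffice to reach everyone with probability at least $1/2$. Yet with singleton communities and large $n$, the maximizer of $F_\alpha$ seeds both hubs and never reaches the isolated node.

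A natural remedy is a *floor* on the activation probability of every node. This imposes $n$ submodular constraints at once, and the standard method for such constraints multiplies the budget by a logarithmic factor. We show that both the budget and the welfare guarantee can be kept, at a cost in the floor that depends on $n$ only through the iterated logarithm $\log^*n$.

We make the following contributions:

- We propose the algorithm FloorIM. For any feasible floor $\rho$, it returns at most $k$ seeds with floor $(\rho/80)^{\log^*n+O(\varepsilon^{-3})}$ and a $1-1/e-\varepsilon$ fraction of the constrained optimal welfare (Theorem 1).
- We determine the approximation exponent of individual maximin fairness on directed networks. It is $\log^*n\pm O(1)$ (Corollary 1 and Theorem 2).
- We show that two other ways of protecting the worst-off, community floors and finite exponents $\alpha\le0$, admit no comparable guarantee (Theorem 3).

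**Related Work** Fish et al. [4] introduce individual maximin fairness. They prove hardness of approximation and show that natural greedy heuristics have exponentially bad ratios. Known positive results for maximin objectives need few groups compared with $k$ [5], a logarithmically larger budget [6], or a lottery over seed sets whose guarantee holds only on average [7]. Ceccarello et al. [8] study a $k$-center problem on undirected uncertain graphs, in which each node counts only its connection to one center.

Our closest algorithmic predecessor is the $O(\log^*n)$-approximation for asymmetric $k$-center by Panigrahy and Vishwanathan [9], improved to $O(\log^*k)$ by Archer [10]. Applied to the negative logarithms of pairwise activation probabilities, this gives the floor $(\rho/k)^{O(\log^*k)}$ and no approximation of welfare. The factor $k$ arises because a node may collect its probability in small parts from all the seeds. We adapt three ideas of [9] to such collective coverage: center-capturing vertices, halving and recursive covering. Our lower bound on the exponent is a reduction from the theorem of Chuzhoy et al. [11].

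To compose collective coverage we need a gluing inequality of the kind conjectured by Kozma and Nitzan [12]. Their conjecture concerns undirected graphs and was proved in 2026; see [13] for a proof and the history. We use a directed version with a constant loss and give a full proof of it. That proof combines a correlation inequality of van den Berg, Häggström and Kahn [14] with a concavity argument in the style of Burkholder [15].

## 2 Model and Problem Definition

**Information Diffusion Model** We use the independent cascade model on a directed graph $G=(V,E,p)$ with $n=|V|$ and rational edge probabilities. The seeds are active initially. Each newly active node $x$ has one independent chance, of probability $p(x,y)$, to activate each out-neighbor $y$. We write $ap(v,S)$ for the probability that seed set $S$ eventually activates $v$.

**Live-edge Graph** Declare each edge $e$ live independently with probability $p(e)$. Write $X\rightsquigarrow Y$ if a live path, possibly of length zero, leads from some node of $X$ to some node of $Y$. Then $ap(v,S)=\Pr[S\rightsquigarrow v]$. The function $ap(v,\cdot)$ is monotone and submodular [1], and hence subadditive. It can be estimated with small relative error even when it is tiny.

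**Fact 1** (Feng, Fu and Guo [16]). *Two-terminal reliability in directed graphs has a fully polynomial randomized approximation scheme. Hence $ap(v,S)$ can be estimated within a factor $1\pm\xi$, with failure probability $\zeta$, in time polynomial in the input length, $1/\xi$ and $\log(1/\zeta)$.*

We make polynomially many estimates, each with fresh randomness, and condition on all of them being accurate. In particular, we have a procedure $\mathsf{Test}(v,X,\tau)$ whose answer *yes* implies $ap(v,X)\ge\tau/2$ and whose answer *no* implies $ap(v,X)<\tau$.

**Approximation Solution** The welfare part of our algorithm uses the following result.

**Fact 2** (Calinescu, Chekuri, Pál and Vondrák [17]). *Given oracles for a nonnegative monotone submodular function $f$ and a matroid, a randomized polynomial-time algorithm returns an independent set whose expected value is at least $1-1/e$ times the maximum of $f$ over independent sets.*

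**Fair Influence Maximization** The nodes are partitioned into communities $V_c$, $c\in\mathcal C$, of sizes $n_c$. For a fixed $\alpha\in(0,1]$, define
$$u_c(S)=\frac1{n_c}\sum_{v\in V_c}ap(v,S),\qquad F_\alpha(S)=\sum_{c\in\mathcal C}n_cu_c(S)^\alpha,\qquad \mathrm{fl}(S)=\min_{v\in V}ap(v,S).$$
The case $\alpha=1$ is the ordinary influence spread. We call $\mathrm{fl}(S)$ the *floor* of $S$. It bounds from below the utility of every group of nodes, whether or not that group is listed in $\mathcal C$.

**Definition 1.** A set $O$ is *$\rho$-feasible* if $|O|\le k$ and $\mathrm{fl}(O)\ge\rho$. In *fair influence maximization with a floor*, the input consists of $G$, $\mathcal C$, $k$ and a rational $\rho\in(0,1]$ for which a $\rho$-feasible set exists. The goal is to maximize $F_\alpha$ over $\rho$-feasible sets. We denote the optimal value by $OPT_F(\rho)$.

Throughout, $\log^*y$ is the number of times $\log_2$ must be applied to $y$ to reach a value at most $1$.

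## 3 Method

The algorithm has three phases. It first finds disjoint regions in each of which every feasible solution must place a seed. It then covers the rest of the network with a small fraction of the remaining budget. Finally, it maximizes welfare subject to placing a suitable seed in each region.

Fix $\varepsilon\in(0,1/2]$ and put $\delta=\varepsilon/5$. Let $t$ be the least integer with $(3/4)^t\le\delta/8$, and put $L=2^{t+2}=O(\delta^{-2.41})$. Table 1 collects the main symbols.

*Table 1: Main symbols.*

| Symbol | Explanation |
|---|---|
| $\rho$ | The feasible floor |
| $\tau_j$ | The coverage level $20(\rho/80)^j$ |
| $N_v$ | The nodes that $v$ alone reaches sufficiently well |
| $P$ | The set of anchors |
| $T_v$, $W$ | The territory of anchor $v$, and the union of all territories |
| $k'$ | The remaining budget $k-\lvert P\rvert$ |
| $B_v$ | The nodes that may be seeded in place of anchor $v$ |

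### 3.1 Composing Coverage

Suppose that $S$ activates each node of $A$ with good probability, and that seeding all of $A$ activates $v$ with good probability. The cascade from $S$ may almost never activate all of $A$, and the two stages may depend on the same edges. Nevertheless, the two guarantees compose with a loss independent of $|A|$.

**Lemma 1.** *For every $S\subseteq V$, every nonempty $A\subseteq V$ and every $v\in V$,*
$$ap(v,S)\ \ge\ \frac1{20}\,ap(v,A)\,\min_{a\in A}ap(a,S).$$

The proof is in the Appendix.

For integers $j\ge1$, let $\tau_j=20(\rho/80)^j$. Thus $\tau_1=\rho/4$ and $\tau_{j+1}\le\tau_j/80$. We say that $X$ *$j$-covers* $Y$ if $ap(y,X)\ge\tau_j$ for all $y\in Y$. Every set $j$-covers its own subsets. Since $\tau_i\tau_j/20=\tau_{i+j}$, Lemma 1 gives a triangle inequality for sets:
$$X\text{ $i$-covers }Y\quad\text{and}\quad Y\text{ $j$-covers }Z\quad\Longrightarrow\quad X\text{ $(i+j)$-covers }Z.\tag{1}$$

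### 3.2 Anchors

Informally, an anchor is a node that can be reached well only with the help of nodes that it reaches itself. Algorithm 1 selects anchors and assigns them disjoint territories.

> **Algorithm 1: Anchors**
>
> 1. For each $v\in V$, let $N_v=\{w:\mathsf{Test}(w,\{v\},2\tau_L)=\textit{yes}\}$.
> 2. Set $P=W=\varnothing$.
> 3. For each $v\in V$ in turn, if $\mathsf{Test}(v,\,W\cup(V\setminus N_v),\,\rho/2)=\textit{no}$, then add $v$ to $P$, set $T_v=N_v\setminus W$, and add $T_v$ to $W$.

From now on, $P$ and $W$ denote the final sets, and $k'=k-|P|$.

**Lemma 2.** *The territories $T_v$ are disjoint, $v\in T_v$ for every $v\in P$, and $P$ $L$-covers $W$. Moreover:*

*(a) Every $\rho$-feasible set $O$ satisfies $ap(v,O\cap T_v)>\rho/2$ for all $v\in P$. Consequently $|O\setminus W|\le k'$.*

*(b) Every node $v\in V$ is $1$-covered by $W\cup(V\setminus N_v)$.*

*Proof.* Disjointness holds by construction. Each $\{v\}$ $L$-covers $N_v$, so $P$ $L$-covers $W$.

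The test that selected anchor $v$ shows that $ap(v,V\setminus T_v)<\rho/2$. This forces $v\in T_v$. By subadditivity, it also gives $ap(v,O\cap T_v)>\rho/2$. Hence $O$ meets all $|P|$ territories, which proves (a).

For (b), an anchor belongs to $W$. Any other node $v$ received the answer *yes*, so $ap(v,W\cup(V\setminus N_v))\ge\rho/4$ at that time. The set $W$ only grows afterwards. ∎

The next lemma shows that, once the territories are covered, a small fraction of the remaining budget can cover everything else.

**Lemma 3.** *There is a set $Q$ with $|Q|\le\delta k'/8$ such that $W\cup Q$ $L$-covers $V$.*

*Proof.* Let $j_i=2^{i+2}-3$. For $0\le i\le t$, we construct $Q_i$ with $|Q_i|\le(3/4)^ik'$ such that $W\cup Q_i$ $j_i$-covers $V$. Then $Q_t$ is the required set. By Lemma 2(a), we may take $Q_0=O\setminus W$ for any $\rho$-feasible $O$.

Let $i<t$, write $Q=Q_i$ and $j=j_i<L$, and fix $o\in Q$. Every $w\notin N_o$ has $ap(w,\{o\})<2\tau_L\le\tau_j/2$. Subadditivity gives
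$$ap\bigl(w,\,W\cup(Q\setminus\{o\})\bigr)\ge\tau_j/2\ge\tau_{j+1}.$$
Thus $W\cup(Q\setminus\{o\})$ $(j+1)$-covers $W\cup(V\setminus N_o)$. By Lemma 2(b) and (1), it $(j+2)$-covers $o$.

It follows by subadditivity that, whenever $Q\setminus\{o\}$ is split into two parts, one of the parts together with $W$ $(j+3)$-covers $o$.

Now let $H$ be a uniformly random subset of $Q$. By symmetry, $W\cup(H\setminus\{o\})$ $(j+3)$-covers $o$ with probability at least $1/2$. This event is independent of whether $o\in H$. Let $Q'$ consist of $H$ and all nodes of $Q$ that $W\cup H$ does not $(j+3)$-cover. Each $o\in Q$ is absent from $Q'$ with probability at least $1/4$, so some outcome has $|Q'|\le\frac34|Q|$.

By construction, $W\cup Q'$ $(j+3)$-covers $W\cup Q$. By (1), it $(2j+3)$-covers $V$. Since $2j+3=j_{i+1}$, we may take $Q_{i+1}=Q'$. ∎

### 3.3 Finding a Small Cover

Lemma 3 only asserts existence, and searching greedily for such a set loses a logarithmic factor in size. Algorithm 2 removes this factor by repeatedly covering the previous cover.

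> **Algorithm 2: Compress$(A,b,\tau)$**
>
> 1. If $b=0$, return $\varnothing$.
> 2. While $|A|>8b$:
>    - Define $f(X)=\sum_{a\in A}\min\{1,\ ap(a,W\cup X)/\tau\}$ and set $X=\varnothing$.
>    - Repeat $\lceil b\ln(|A|/b)\rceil$ times: estimate $f(X\cup\{w\})$ within additive error $1/2$ for every $w\in V$, and add to $X$ a node with the largest estimate.
>    - Replace $A$ by $X\cup\{a\in A:\mathsf{Test}(a,W\cup X,\tau/2)=\textit{no}\}$.
> 3. Return $A$.

Fact 1 with $\xi=1/(2n)$ provides the estimates of $f$.

**Lemma 4.** *Let $b\ge0$ be an integer and let $\tau\ge4\tau_j$. Suppose that $\mathrm{fl}(W\cup Q)\ge\tau$ for some $Q$ with $|Q|\le b$. Then Compress$(A,b,\tau)$ returns, in polynomial time, a set $A'$ with $|A'|\le8b$ such that $W\cup A'$ $J$-covers $W\cup A$. Here $J=j$ if $b=0$, and $J=j(\log^*(|A|/b)+2)$ otherwise.*

*Proof.* If $b=0$, then $W$ already $j$-covers $V$. Suppose that $b\ge1$, consider one round of the loop, and put $y=|A|/b$.

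The function $f$ is monotone and submodular, and $f(X\cup Q)=|A|$. Let $\Delta=|A|-f(X)$ be the current deficit. Some node has marginal gain at least $\Delta/b$, and the selected node is within $1$ of the best gain. One step therefore leaves a deficit of at most $(1-1/b)\Delta+1$. After all the steps,
$$\Delta\le|A|e^{-\ln y}+b=2b.$$

A node that receives the answer *no* contributes more than $1/2$ to $\Delta$, so there are at most $4b$ such nodes. Every other $a\in A$ has $ap(a,W\cup X)\ge\tau/4\ge\tau_j$. Hence the new set, together with $W$, $j$-covers $W\cup A$. Its size is at most $b(\ln y+5)$.

For $y\ge2^{17}$ we have $\ln y+5\le\log_2y$. From any $y\le2^{17}$, two rounds bring the ratio below $\ln17+5<8$. The loop therefore ends within $\log^*(|A|/b)+2$ rounds, where $A$ is the input set. Applying (1) across the rounds completes the proof. ∎

### 3.4 FloorIM

The anchors may use up almost the entire budget, and seeding them may give poor welfare. We therefore let the algorithm choose, in each territory, any node that reaches the anchor sufficiently well. This choice is a matroid constraint.

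> **Algorithm 3: FloorIM**
>
> 1. Run Algorithm 1.
> 2. Set $A_1=\text{Compress}(V,\,k',\,\rho)$.
> 3. Set $A_2=\text{Compress}(A_1,\,\lfloor\delta k'/8\rfloor,\,\tau_L)$ and $k''=k'-|A_2|$.
> 4. For $v\in P$, let $B_v=\{w\in T_v:\mathsf{Test}(v,\{w\},\delta\rho/2)=\textit{yes}\}$.
> 5. Let $\mathcal M$ consist of the sets formed from at most one node of each $B_v$ and at most $k''$ further nodes. Find $X\in\mathcal M$ that approximately maximizes $F_\alpha$, as described in the proof of Theorem 1.
> 6. Return $S=X\cup A_2\cup\{v\in P:X\cap B_v=\varnothing\}$.

The family $\mathcal M$ is the transversal matroid of the sets $B_v$ together with $k''$ copies of $V$.

**Lemma 5.** *We have $|A_2|\le\delta k'$. For every choice of $X\in\mathcal M$, the output satisfies $|S|\le k$ and*
$$\mathrm{fl}(S)\ge(\rho/80)^{\log^*n+O(\delta^{-3})}.$$

*Proof.* In line 2, Lemma 4 applies with $Q=O\setminus W$ for a $\rho$-feasible $O$, and with $j=1$. Thus $|A_1|\le8k'$, and $W\cup A_1$ $(\log^*n+2)$-covers $V$.

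In line 3, it applies with the set from Lemma 3 and $j=L+1$. If $b=\lfloor\delta k'/8\rfloor$ is positive, then $b\ge\delta k'/16$, so $|A_1|/b\le128/\delta$. Whether or not $b=0$, we obtain $|A_2|\le\delta k'$, and $W\cup A_2$ $J_2$-covers $W\cup A_1$, where
$$J_2=(L+1)\bigl(\log^*(128/\delta)+2\bigr).$$

If $X$ meets exactly $r$ of the sets $B_v$, then $|X|\le r+k''$. Therefore
$$|S|\le r+k''+|A_2|+(|P|-r)=k.$$

Since $v\in B_v$, the set $S$ meets every $B_v$. It thus activates each anchor with probability at least $\delta\rho/4\ge\tau_\ell$, where $\ell=1+\lceil\log_2(1/\delta)\rceil$. By Lemma 2 and (1), $S$ $(\ell+L)$-covers $W\cup A_2$. Two more applications of (1) show that $S$ $J$-covers $V$ for
$$J=\ell+L+J_2+\log^*n+2=\log^*n+O(\delta^{-3}).$$
Hence $\mathrm{fl}(S)\ge\tau_J\ge(\rho/80)^J$. ∎

**Lemma 6.** *For every nonnegative monotone submodular function $f$ and every $\rho$-feasible set $O$, some $Y\in\mathcal M$ satisfies $f(Y)\ge(1-2\delta)f(O)$.*

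*Proof.* Let $P_1=\{v\in P:O\cap B_v\ne\varnothing\}$ and $P_2=P\setminus P_1$. Form $O_1$ by taking one node of $O\cap B_v$ for each $v\in P_1$, and put $O_2=O\setminus O_1$.

Let $v\in P_2$. Each node of $O\cap T_v$ alone activates $v$ with probability less than $\delta\rho/2$. By Lemma 2(a) and subadditivity, there are more than $1/\delta$ such nodes, and all of them lie in $O_2$. As the territories are disjoint, $|P_2|\le\delta|O_2|$. Consequently,
$$|O_2|\le k-|P_1|=k'+|P_2|\le k'+\delta|O_2|,$$
and so $k''\ge(1-\delta)k'\ge(1-2\delta)|O_2|$.

Let $Y$ consist of $O_1$ and a uniformly random subset of $O_2$ of size $\min\{k'',|O_2|\}$. Then $Y\in\mathcal M$, and $Y$ contains each node of $O$ with probability at least $1-2\delta$. Order $O$ arbitrarily, and let $g_o\ge0$ be the marginal gain of $o$ over its predecessors. Submodularity gives $f(Y)\ge f(\varnothing)+\sum_{o\in Y}g_o$. Taking expectations yields $\mathbb E f(Y)\ge(1-2\delta)f(O)$. ∎

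**Theorem 1.** *Fix $\alpha\in(0,1]$. For every instance of Definition 1 and every $\varepsilon\in(0,1/2]$, FloorIM runs in time polynomial in the input length and $1/\varepsilon$. With probability at least $1-1/n$, its output satisfies*
$$|S|\le k,\qquad \mathrm{fl}(S)\ge(\rho/80)^{\log^*n+O(\varepsilon^{-3})},\qquad F_\alpha(S)\ge(1-1/e-\varepsilon)\,OPT_F(\rho).$$
*The constant in the exponent is absolute.*

*Proof.* Lemma 5 gives the first two claims. It remains to implement line 5.

Put $\xi=(\delta/n)^{1/\alpha}$ and sample $O(n/\xi^2)$ live-edge graphs. Let $\hat u_c(X)$ be the average fraction of $V_c$ reached from $X$ in these graphs, and let $\hat F(X)=\sum_cn_c\hat u_c(X)^\alpha$. An increasing concave function of a monotone submodular function is monotone and submodular, so $\hat F$ has both properties.

By Hoeffding's inequality and a union bound, with probability at least $1-1/(3n)$ we have $|\hat u_c(X)-u_c(X)|\le\xi$ for all $c$ and all $X\subseteq V$. Since $|x^\alpha-y^\alpha|\le|x-y|^\alpha$,
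$$|\hat F(X)-F_\alpha(X)|\le n\xi^\alpha=\delta\le\delta\,OPT_F(\rho).$$
The last step holds because every nonempty seed set has welfare at least $1$.

Apply Fact 2 to $\hat F$ and $\mathcal M$ independently $O(\delta^{-1}\log n)$ times, and keep the best set $X$. By Markov's inequality, each run reaches a $1-1/e-\delta$ fraction of the maximum with probability at least $\delta$. The best run therefore does so with probability at least $1-1/(3n)$. By Lemma 6, the maximum of $\hat F$ over $\mathcal M$ is at least $(1-3\delta)OPT_F(\rho)$. Hence
$$F_\alpha(S)\ge F_\alpha(X)\ge\bigl[(1-1/e-\delta)(1-3\delta)-\delta\bigr]OPT_F(\rho)\ge(1-1/e-5\delta)\,OPT_F(\rho).$$

We allot failure probability $1/(3n)$ in total to the estimates from Fact 1, and stop any run that exceeds the polynomial time bound. ∎

**Corollary 1.** *Let $OPT=\max_{|S|\le k}\mathrm{fl}(S)$. A randomized polynomial-time algorithm finds, with high probability, a set $S$ with $|S|\le k$ and*
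$$\mathrm{fl}(S)\ge(OPT/160)^{\log^*n+O(1)}.$$

*Proof.* If $OPT>0$, it is at least the product of all positive edge probabilities. We can therefore try polynomially many values $\rho=1,1/2,1/4,\dots$, one of which lies in $(OPT/2,OPT]$. Run FloorIM for each with $\alpha=1$ and $\varepsilon=1/2$, discarding runs that exceed the time bound or the budget. Estimate the floor of each remaining output within a constant factor, and return the best. The exponent absorbs this factor. ∎

## 4 Lower Bounds

We first show that both guarantees of Theorem 1 are essentially optimal. In *asymmetric $k$-center*, we are given $n$ points and distances $d$ that obey the directed triangle inequality. The goal is a set $S$ of $k$ points that minimizes the radius $\max_y\min_{x\in S}d(x,y)$.

**Fact 3** (Chuzhoy et al. [11]). *There is an integer $C_0$ such that SAT instances of size $m$ reduce, in time $m^{O(\log\log m)}$, to approximating asymmetric $k$-center within a factor $\log^*n-C_0$.*

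**Theorem 2.** *Consider randomized polynomial-time algorithms that return at most $k$ seeds for the problem of Definition 1 and succeed with probability at least $2/3$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no such algorithm guarantees the floor $(c_0\rho)^{\log^*n-C_0}$ for a constant $c_0>0$, even if welfare is ignored.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm guarantees welfare $(1-1/e+\varepsilon)OPT_F(\rho)$ for a constant $\varepsilon>0$, even if the floor of its output is ignored.*

*Proof.* (a) Take an asymmetric $k$-center instance with $n$ large. By trying every pairwise distance, we may assume that its optimal radius $R$ is known. Put $\gamma=\log^*n-C_0$, where we may assume $C_0\ge0$, and put $\rho=n^{-\log^*n-2}$. Create an edge $(x,y)$ of probability $\rho$ whenever $d(x,y)\le R$. The optimal centers are $\rho$-feasible.

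At most $n^j$ paths with $j$ edges end at a given node. So if $v$ is more than $\gamma$ edges away from $S$, then
$$ap(v,S)\le\sum_{j>\gamma}(n\rho)^j\le2(n\rho)^{\gamma+1}\le\frac2n\rho^\gamma<(c_0\rho)^\gamma.$$
A set with the stated floor therefore has radius at most $\gamma R$, and Fact 3 applies.

(b) Take a maximum coverage instance. Join each set node, by edges of probability one, to polynomially many copies of each of its elements, and use singleton communities. Add all missing edges with probability $\rho=2^{-n}$. Every nonempty set of at most $k$ nodes is now $\rho$-feasible, and the added edges change $F_\alpha$ by at most $n(n^22^{-n})^\alpha=o(1)$. With enough copies, the stated guarantee would approximate maximum coverage within a constant above $1-1/e$, which is NP-hard [18]. ∎

One might instead impose the floor only on communities, or strengthen inequality aversion by taking $\alpha\le0$. For singleton communities, the latter means maximizing
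$$M_\alpha(S)=\Bigl(\frac1n\sum_{v\in V}ap(v,S)^\alpha\Bigr)^{1/\alpha}.$$
Here $M_0$ is the geometric mean, and $M_\alpha(S)=0$ if some probability vanishes. The limit $\alpha\to-\infty$ is the floor. Standard set cover constructions show that Corollary 1 has no analogue for either alternative.

**Theorem 3.** *(a) It is NP-hard to distinguish $\max_{|S|\le k}\min_cu_c(S)\ge1/2$ from $\max_{|S|\le k}\min_cu_c(S)=0$.*

*(b) For every finite $\alpha\le0$, there is $\mu>0$ such that it is NP-hard to distinguish $\max_{|S|\le k}M_\alpha(S)\ge1/2$ from $\max_{|S|\le k}M_\alpha(S)\le n^{-\mu}$.*

*Proof.* Take a set cover instance with $m$ sets, $m$ elements and budget $b<m$. We may assume that $m$ is large and that every element lies in some set.

(a) Join each set node to its element nodes and to $m$ common extra nodes, all with probability one. The set nodes and extra nodes form one community, and each element forms its own. Let $k=b$. A cover gives every community utility at least $1/2$. Conversely, if all utilities are positive, replacing each seeded element by a set containing it yields a cover of size at most $b$.

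(b) Join each set node with probability one to $N\ge2m$ copies of each of its elements. Add a hub with an edge of probability $q$ to every set node, and let $k=b+1$. Then $mN\le n\le2mN$.

If a cover exists, seed it and the hub. At most a $1/N$ fraction of the nodes then have probability $q$, and the rest have probability one.

Suppose that no cover exists. Any $S$ with $M_\alpha(S)>0$ contains the hub, so its set nodes miss some element. At least $N/2$ copies of that element are not seeds. Thus at least a $1/(4m)$ fraction of all nodes have probability at most $mq$.

For $\alpha=0$, take $N=m^2$ and $q=2^{-N}$. The two cases give $M_0\ge1/2$ and $M_0\le(mq)^{1/(4m)}\le1/m$.

For $\alpha=-\beta<0$, take an integer $a\ge3+1/\beta$, and let $q=m^{-a}$ and $N=m^{\lceil a\beta\rceil+1}$. The two cases give $M_\alpha\ge(1+1/m)^{-1/\beta}\ge1/2$ and $M_\alpha\le mq(4m)^{1/\beta}\le1/m$.

For either choice, $n$ is polynomial in $m$. ∎

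## 5 Conclusion

This paper shows that welfare-fair influence maximization can protect every node while keeping its budget and its $1-1/e-\varepsilon$ ratio against the best feasible solution. The exponent $\log^*n$ in the floor is optimal up to an additive constant. The same exponent governs individual maximin fairness on directed networks.

Two questions remain. One is whether a constant feasible floor always allows an algorithm to find a constant floor, independent of $n$. The other is whether FloorIM can be implemented at the speed of reverse influence sampling.

**Limitation** Our results are theoretical. The running time is polynomial but not nearly linear, and the additive constant in the exponent is large. The instances in Theorem 2(a) have floors that vanish as $n$ grows, so they do not settle the first question above.

## References

[1] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

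[2] A. Rahmattalabi et al. Fair influence maximization: a welfare optimization approach. *AAAI*, 2021.

[3] X. Rui, Z. Wang, J. Zhao, L. Sun and W. Chen. Scalable fair influence maximization. arXiv:2306.06820, 2023.

[4] B. Fish, A. Bashardoust, d. boyd, S. Friedler, C. Scheidegger and S. Venkatasubramanian. Gaps in information access in social networks. *WWW*, 2019.

[5] A. Tsang, B. Wilder, E. Rice, M. Tambe and Y. Zick. Group-fairness in influence maximization. *IJCAI*, 2019.

[6] A. Krause, H. B. McMahan, C. Guestrin and A. Gupta. Robust submodular observation selection. *Journal of Machine Learning Research* 9, 2008.

[7] R. Becker, G. D'Angelo, S. Ghobadi and H. Gilbert. Fairness in influence maximization through randomization. *AAAI*, 2021.

[8] M. Ceccarello, C. Fantozzi, A. Pietracaprina, G. Pucci and F. Vandin. Clustering uncertain graphs. *PVLDB* 11, 2017.

[9] R. Panigrahy and S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms* 27, 1998.

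[10] A. Archer. Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem. *IPCO*, 2001.

[11] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *Journal of the ACM* 52, 2005.

[12] G. Kozma and S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

[13] J. Jorritsma. Exploration-based proof of the Kozma–Nitzan inequality. arXiv:2612.12949, 2026.

[14] J. van den Berg, O. Häggström and J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures & Algorithms* 29, 2006.

[15] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12, 1984.

[16] W. Feng, Y. Fu and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

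[17] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40, 2011.

[18] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45, 1998.

# Appendix

## A Proofs

We use the following inequality for directed percolation, stated with the edges reversed.

**Fact 4** (van den Berg, Häggström and Kahn [14]). *In a finite directed graph with independent live edges, let $v,w,w'$ be nodes, and let $U$ be a set of nodes with $\Pr[U\not\rightsquigarrow v]>0$. Conditional on $U\not\rightsquigarrow v$, the events $w\rightsquigarrow v$ and $w'\rightsquigarrow v$ have nonnegative covariance.*

**Lemma 1.** *For every $S\subseteq V$, every nonempty $A\subseteq V$ and every $v\in V$,*
$$ap(v,S)\ \ge\ \frac1{20}\,ap(v,A)\,\min_{a\in A}ap(a,S).$$

*Proof.* Write $A=\{a_1,\dots,a_m\}$. For each $r$, add an auxiliary node $a'_r$ whose only edge is $(a'_r,a_r)$, with probability $0.9$. These edges are not counted in $E$. Let $U_r=\{a'_1,\dots,a'_r\}$, with $U_0=\varnothing$. Fix $\lambda>0$ and define
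$$x_r=\Pr[U_r\not\rightsquigarrow v],\qquad \eta_r=\ln\frac{x_{r-1}}{x_r},$$
$$z=\lambda\Pr[S\rightsquigarrow v],\qquad z_r=\lambda\Pr[S\rightsquigarrow\{v,a_r\}],\qquad \kappa_r=e^{-z}-e^{-z_r}.$$
Then $x_r\ge0.1^r$, $\eta_r\ge0$, $z_r\ge z$ and $0\le\kappa_r\le e^{-z}$. We claim that, for all edge probabilities in $[0,1]^E$,
$$\Phi:=\frac43\bigl(1-e^{-3z}\bigr)-\sum_{r=1}^m\eta_r\kappa_r^3\ \ge\ 0.\tag{2}$$

Call an edge of $E$ *fractional* if its probability lies in $(0,1)$. We prove (2) by induction on the number of fractional edges. Let $D\subseteq V$ be the set of nodes that reach $v$ along edges of probability one, including $v$ itself.

*Case 1: no fractional edge has its head in $D$.* Almost surely, the nodes of $V$ that reach $v$ are exactly those of $D$. If $a_r\in D$, then $z_r=z$ and $\kappa_r=0$. If $a_r\notin D$, then $x_r=x_{r-1}$ and $\eta_r=0$. The sum in (2) vanishes, so (2) holds. This case includes the base of the induction.

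*Case 2: some fractional edge $\mathbf e=(w,y)$ has $y\in D$.* Regard its probability $p\in[0,1]$ as a variable, and let primes on functions denote derivatives in $p$. The function $\Phi$ is continuous, and by induction it is nonnegative at $p=0$ and $p=1$. It therefore suffices to prove that $\Phi''\le0$ on $(0,1)$. Note that $z$, $z_r$ and $x_r$ are affine in $p$.

We first consider $\kappa_r$. Let $\Pr_0$ denote probability with $\mathbf e$ deleted. Since $y$ surely reaches $v$, every set $Y\ni v$ satisfies
$$\frac{d}{dp}\Pr[S\rightsquigarrow Y]={\Pr}_0[S\rightsquigarrow w,\ S\not\rightsquigarrow Y].$$
Hence $0\le z_r'\le z'$. It follows that
$$\kappa_r'\ge-e^{-z}z',\qquad \kappa_r''=e^{-z}(z')^2-e^{-z_r}(z_r')^2\ge0,\qquad(\kappa_r^3)''\ge0.\tag{3}$$

We next consider $\eta_r$. Put $s_r=-x_r'/x_r$, so that $s_0=0$ and $s_r'=s_r^2$. Then
$$\eta_r'=s_r-s_{r-1},\qquad\eta_r''=s_r^2-s_{r-1}^2.\tag{4}$$
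We show that $s_r\ge s_{r-1}$. By Bayes' rule,
$$\Pr[\mathbf e\text{ is live}\mid U_r\not\rightsquigarrow v]=\frac{p\,x_r(1)}{x_r(p)}=p-p(1-p)s_r.$$
For this step only, subdivide $\mathbf e$ into an edge $(w,w^*)$ of probability one and an edge $(w^*,y)$ of probability $p$. The event that $\mathbf e$ is live becomes $w^*\rightsquigarrow v$. By Fact 4, given $U_{r-1}\not\rightsquigarrow v$, this event has nonnegative covariance with $a'_r\rightsquigarrow v$. Conditioning further on $a'_r\not\rightsquigarrow v$ thus cannot increase its probability. This gives $s_r\ge s_{r-1}$.

Write $\kappa_r=e^{-z}g_r$, where $g_r\in[0,1]$. Using (3), (4) and $0=s_0\le s_1\le\dots\le s_m$, we obtain
$$
\begin{aligned}
\Bigl(\sum_r\eta_r\kappa_r^3\Bigr)''
&\ge\sum_r\Bigl[(s_r^2-s_{r-1}^2)\kappa_r^3+6(s_r-s_{r-1})\kappa_r^2\kappa_r'\Bigr]\\
&\ge e^{-3z}\sum_r\int_{s_{r-1}}^{s_r}\bigl(2sg_r^3-6z'g_r^2\bigr)\,ds\\
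&\ge e^{-3z}\int_0^\infty\min_{0\le g\le1}\bigl(2sg^3-6z'g^2\bigr)\,ds.
\end{aligned}
$$
The last step holds because the minimum is never positive. It equals $2s-6z'$ for $s\le2z'$, and $-8(z')^3/s^2$ for $s>2z'$. The integral is therefore $-8(z')^2-4(z')^2=-12(z')^2$.

The first term of $\Phi$ has second derivative exactly $-12(z')^2e^{-3z}$. Hence $\Phi''\le0$, which proves (2).

Finally, let $q=\min_{a\in A}ap(a,S)$. The lemma is immediate if $ap(v,S)\ge q/20$, so assume otherwise. Then $q>0$, and we take $\lambda=2/q$. This gives $z<0.1$ and $z_r\ge2$, so
$$\kappa_r^3\ge(e^{-0.1}-e^{-2})^3>0.45.$$
We also have
$$\sum_r\eta_r=-\ln x_m\ge1-x_m\ge0.9\,ap(v,A).$$
Substituting both bounds into (2) yields
$$0.405\,ap(v,A)\le\frac43\bigl(1-e^{-3z}\bigr)\le4z=\frac{8\,ap(v,S)}{q}.$$
Since $0.405/8>1/20$, the lemma follows. ∎
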